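# Tight Generalization Bounds for Model-based Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-based algorithm configurator reuses one sample of problem instances to choose a long sequence of parameters, so it may overfit. Chen, Yao and Yin bounded the generalization error of configurators with random forest surrogates. Their bound grows with the number of iterations and the dimension, and for a fixed forest size it does not tend to zero with the sample size $m$. We show that the error is at most $\sqrt{1/(\tau m)}$, where $\tau\le1$ is the temperature of the local search, for any number of iterations, trees, parameters and search steps. When the local search has mixed, we determine the worst-case error up to constant factors, jointly in the sample size, iteration count, temperature, forest size and bag size.

## 1 Introduction

The performance of a SAT or integer programming solver depends heavily on its parameters. In *algorithm configuration* (AC), these are chosen by running the solver on $m$ instances drawn from an unknown distribution. Model-based configurators such as SMAC [2] fit a random forest to the runs seen so far, search it for a promising parameter, evaluate that parameter, and repeat. Every iteration reads the same instances, and performance may be a discontinuous function of the parameters. We study the following question:

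*How much can a model-based configurator overfit, and which of its settings decide the amount?*

### 1.1 Limitations of previous work

*Problem-dependent guarantees* prove uniform convergence from the structure of the algorithm being tuned [3, 4]. Recent versions handle many parameters, but need a semi-algebraic performance function [5, 6].

*Problem-independent guarantees* were first obtained for finite parameter sets or Lipschitz performance [7]. The closest work is that of Chen, Yao and Yin [1], who need neither assumption. Consider $T$ iterations, $Q$ trees, bags of $b$ instances, $n$ parameters and $d$ instance features. Their Theorem 5 bounds the expected absolute generalization error by a constant times

$$
\sqrt{T\left(\frac1{\tau\sigma_{\min}}\left(\frac bm+\sqrt{\frac{(n+d)\log(QT_{\sf total}b)}{Q}}\right)+\varepsilon_{\sf MH}\right)}.\tag{1}
$$

Here $\sigma_{\min}$ is a lower bound on the predicted standard deviation, $T_{\sf total}$ counts all evaluated parameters, and $\varepsilon_{\sf MH}$ is the mixing error of the local search. To our knowledge this is the best bound for the model, and no lower bound is known. Even with unlimited data, (1) is informative only if $Q\gg T^2(n+d)/\tau^2$.

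General results do not settle the question. Bounds for the Gibbs algorithm [8, 9] concern a single draw. Composition of differential privacy [10] charges every instance its worst-case influence, which for large forests loses a factor $\sqrt b$. Blanc's bound for subsampling queries [11] needs a small output range, and queries that read nothing outside the subsample.

### 1.2 Our contributions

**Main results.** Write $\beta=1/\tau\ge1$.

**Theorem 1** (Informally, Theorem 4). *The expected absolute generalization error is always at most $\sqrt{\beta/m}$. If the local search has mixed, its worst-case value has order*

$$
\frac1{\sqrt m}+\min\left\{1,\frac{\sqrt{\beta\min\{m,Tw\}}}{m}\right\},\qquad w=\beta+b\min\{Q,\beta\}.
$$

*The second term alone is the order of the worst-case expected signed error.*

One can read $w$ as the effective number of instances used up by one iteration. Table 1 gives a comparison.

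*Table 1: Bounds for constant $\tau$, $b$ and $\sigma_{\min}$, the regime considered in [1].*

| Reference | Expected error | Bound | Needs mixing |
|---|---|---|---|
| Chen et al. [1] | absolute | $\tilde O\big(\sqrt{T/m}+\sqrt T\,((n+d)/Q)^{1/4}\big)$ | Yes |
| Theorem 4 | absolute | $\Theta(1/\sqrt m)$ | No |
| Theorem 4 | signed | $\Theta(\min\{\sqrt T/m,\,1/\sqrt m\})$ | Yes |

**Our techniques.** The first bound is short. The output has bounded density whatever happened earlier, so the max-information argument of Dwork et al. [12] applies to the last iteration alone.

The sharp rate takes more work. We simulate the configurator with part of the sample removed, using the leave-one-out and leave-many-out forms of KL stability due to Feldman and Steinke [13] and Blanc [11]. Averaging over the removed instance saves a factor $\sqrt b$, as in the analysis of bagged means by Soloff, Barber and Willett [14]. The difficulty is to keep this saving through a finite forest, a nonsmooth acquisition function and a low-temperature sampler. The lower bound follows the majority-vote attack of Blum and Hardt [15], with Gibbs samples from the forest supplying the votes.

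### 1.3 Organization

Section 2 gives the formulation and two information-theoretic tools. Section 3 describes the configurator and states the main theorem. Section 4 discusses open questions. Appendix A contains technical lemmas, and Appendix B proves the theorem.

## 2 Preliminaries

### 2.1 Problem formulation

**Notations.** Logarithms are natural, $[m]=\{1,\dots,m\}$, and all maps are measurable. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $\sigma_{\min}$, which [1] also treats as a constant. For a bounded function $W$ on $[0,1]^n$, let $\pi[W]$ be the probability density proportional to $e^W$.

**Formulation of algorithm configuration.** Let $u(\theta,I,\xi)\in[0,1]$ be the loss of parameter $\theta\in[0,1]^n$ on instance $I$ with random seed $\xi$, and let $l(\theta)=\mathbb E_{I\sim\mathcal D,\xi}\,u(\theta,I,\xi)$. We draw $I_1,\dots,I_m\sim\mathcal D$ independently, with $m\ge2$. Instance $I_j$ has features $\phi_j\in\mathbb R^d$.

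The *record* $Z_j$ consists of $I_j$ and the independent seeds for all runs on $I_j$. Thus $Z=(Z_1,\dots,Z_m)$ has i.i.d. entries. The configurator chooses $H=(\theta_1,\dots,\theta_T)$ and observes $\hat l_t=\frac1m\sum_j u(\theta_t,I_j,\xi_{tj})$. Its *generalization error* is

$$G=l(\theta_T)-\hat l_T.$$

### 2.2 Information and stability

Write $\mathsf I$ for mutual information. The first lemma is the bound of Russo and Zou [16] and Xu and Raginsky [8]. The second is a common form of the arguments in [11, 13]. Both are proved in Appendix A.1.

**Lemma 2.** *For $U\subseteq[m]$, let $G_U=\sum_{j\in U}(l(\theta_T)-u(\theta_T,I_j,\xi_{Tj}))$. If $\mathsf I(Z_U;\theta_T)\le\iota$, then*

$$|\mathbb EG_U|\le\sqrt{|U|\iota/2},\qquad \mathbb E|G_U|\le\sqrt{|U|(\iota+\log2)/2}.$$

**Lemma 3.** *Let $p_t$ be the density of $\theta_t$ given $(Z,\theta_{<t})$, and suppose $\mathsf I(Z;H)<\infty$. Let $\mathcal C$ be independent of $(Z,H)$ and determine a set $J\subseteq[m]$ with $\Pr(j\notin J)\ge\alpha>0$ for all $j$. For any densities $\tilde p_t$ depending only on $(\mathcal C,Z_J,\theta_{<t})$,*

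$$\mathsf I(Z;H)\le\frac1\alpha\sum_{t=1}^T\mathbb E\,\mathsf{KL}(p_t\|\tilde p_t).$$

## 3 Generalization Guarantees

### 3.1 Model-based algorithm configuration

We use the configurator of [1]. It draws $T_{\sf init}\ge1$ initial parameters independently of $Z$ and evaluates them on all instances. It then performs the following steps for $t=1,\dots,T$ and returns $\theta_T$.

**Surrogate models.** Draw $Q=2R$ independent uniform $b$-element subsets of $[m]$, called *bags*. For each bag, a tree learner receives an independent seed, the list of evaluated parameters, and the features and observed losses of the instances in the bag. It returns an axis-aligned decision tree $f_q(\theta,\phi)\in[0,1]$ with no more leaves than training points. As in [1], the learning rule is otherwise arbitrary.

At a given $\theta$, put

$$F_j=\frac1R\sum_{q=1}^R\frac{f_{2q-1}+f_{2q}}2(\theta,\phi_j),\qquad D_j=\frac1R\sum_{q=1}^R\frac{(f_{2q-1}-f_{2q})^2}2(\theta,\phi_j).$$

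With a bar denoting the average over $j\in[m]$, the predicted mean and variance are

$$\mu=\overline F,\qquad v=\overline D+\frac m{m-1}\left(\overline{F^2}-\overline F^{\,2}\right).\tag{2}$$

Both lie in $[0,1]$.

**Acquisition functions.** The predicted standard deviation is assumed in [1] to be bounded below. We enforce this by setting $\sigma=\sqrt{\max\{v,\sigma_{\min}^2\}}$, where $\sigma_{\min}\in(0,1]$. Let $c$ be the incumbent value, that is, the smallest empirical loss so far. The expected improvement is

$$\mathsf{EI}=\mathbb E_{\mathcal N\sim N(0,1)}(c-\mu+\sigma\mathcal N)_+.$$

It satisfies $0\le\mathsf{EI}\le\mathbb E(1+\mathcal N)_+<1.1$. We call $W=\beta\,\mathsf{EI}$ the *energy*.

**Local search.** Start at a uniform point and take $K$ Metropolis steps. Each step proposes $\theta'\sim N(\theta,\Delta I_n)$, rejects it if it is outside the cube, and otherwise accepts it with probability $\min\{1,e^{W(\theta')-W(\theta)}\}$. Greedy search is the case $\tau=0$. The last state is $\theta_t$, which is then evaluated on all instances. The *exact sampler* instead draws $\theta_t$ from the stationary density $\pi[W]$.

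### 3.2 The main theorem

**Theorem 4.** *(a) For any $\tau\ge0$ and $K\ge0$, let*

$$\Lambda=\min\left\{1.1\beta,\ K\log2,\ \log\big(1+K(2\pi\Delta)^{-n/2}\big)\right\}.$$

*For the exact sampler, let $\Lambda=1.1\beta$. Then, for every $\delta\in(0,1)$,*

$$|\mathbb EG|\le\sqrt{\frac{\Lambda}{2m}},\qquad \mathbb E|G|\le\sqrt{\frac{\Lambda+\log2}{2m}},\qquad \Pr\left(|G|>\sqrt{\frac{\Lambda+\log(2/\delta)}{2m}}\right)\le\delta.$$

*(b) Let $1\le\beta<\infty$, $w=\beta+b\min\{Q,\beta\}$, and*

$$\mathcal B=\min\left\{1,\frac{\sqrt{\beta\min\{m,Tw\}}}m\right\}.$$

*With the exact sampler, $|\mathbb EG|\lesssim\mathcal B$ and $\mathbb E|G|\lesssim\mathcal B+m^{-1/2}$.*

*(c) Both bounds in (b) are tight. For every $m\ge2$, $T,n,d\ge1$, even $Q\ge2$, $b\in[m]$ and $\beta\ge1$,*

$$\sup\mathbb EG\gtrsim\mathcal B,\qquad \sup\mathbb E|G|\gtrsim\mathcal B+m^{-1/2},$$

*where the suprema range over AC problems, initial parameter lists and tree learners.*

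*With $K$ Metropolis steps, (b) and (c) hold up to an additive error $2T\eta$, where*

$$\eta=\exp\left(-K(2\pi\Delta)^{-n/2}e^{-n/(2\Delta)-1.1\beta}\right).$$

**Remark 5.** The theorem has the following consequences.

- For $\beta\ge1$, part (a) gives $\mathbb E|G|\le\sqrt{\beta/m}$, while (1) is at least $\sqrt{Tb/\sigma_{\min}}$ times this. At the experimental settings of [1], expression (1) exceeds $16$ for every $m$, and part (a) gives $2.42/\sqrt m$.
- For constant $b$, the quantity $\mathcal B$ has order $\min\{1,\sqrt{\beta/m},\beta\sqrt T/m\}$ at every forest size.
- In general $\mathcal B$ is nondecreasing in $Q$, and constant once $Q\ge\beta$. Adding trees therefore does not reduce the order of the worst-case error, although (1) suggests that it does.
- The tail bound in (a) holds for each evaluated parameter. Replacing $\log(2/\delta)$ by $\log(2(T_{\sf init}+T)/\delta)$ covers a configurator that returns the incumbent. Part (a) also covers greedy search. Both are excluded in [1].
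- The upper bounds use only that the base models take values in $[0,1]$.

*Proof sketch of Theorem 4.* The complete proof is in Appendix B.

**Step 1: The output density.** The local search cannot raise the density above $e^\Lambda$. This gives (a), and gives (b) when $Tw\gtrsim m$.

**Step 2: Small forests.** If $Q\le\beta$, the trees see at most $Tw$ instances, to which we apply Step 1. The other instances act only through averages.

**Step 3: Large forests with large bags.** We simulate every iteration from one pool of bags that covers at most half of the sample.

**Step 4: Large forests with small bags.** We expand the effect of removing one instance to first order. The first-order effects of different instances obey a Bessel inequality.

**Step 5: The lower bound.** Each iteration produces a sign vector weakly correlated with the sampling noise. The last iteration concentrates on their majority vote. □

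## 4 Conclusion and Future Research

We have determined the worst-case generalization error of the configurator of [1] with a mixed local search, and given a bound independent of the iteration count that needs no mixing.

The lower bound uses a specially designed tree learner, an active variance floor, and a number of initial parameters exponential in $\beta$. Particular splitting rules or short initial lists may admit better rates. The sharp dependence on $\sigma_{\min}$, and on $K$ before mixing, also remains open.

## A Technical Lemmas

We use the following standard facts [17]. If $X$ is a function of independent variables and changing the $i$-th variable changes $X$ by at most $c_i$, then

$$\log\mathbb Ee^{X-\mathbb EX}\le\tfrac18\textstyle\sum_ic_i^2,\qquad \operatorname{Var}X\le\tfrac14\sum_ic_i^2.\tag{3}$$

The sub-Gaussian norm $\|X\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{X^2/a^2}\le2\}$ satisfies $\log\mathbb Ee^{X-\mathbb EX}\lesssim\|X\|_{\psi_2}^2$. The centered average of $k$ independent $[0,1]$-valued variables has norm $O(k^{-1/2})$.

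### A.1 Information theory

*Proof of Lemma 2.* If $Z_U$ and $\theta_T$ were independent, (3) would give $\mathbb Ee^{\pm\lambda G_U}\le e^{\lambda^2|U|/8}$ for $\lambda>0$. The Donsker–Varadhan inequality $\mathbb E_Pf\le\mathsf{KL}(P\|P')+\log\mathbb E_{P'}e^f$ therefore yields

$$\lambda|\mathbb EG_U|\le\iota+\lambda^2|U|/8,\qquad \lambda\mathbb E|G_U|\le\iota+\log2+\lambda^2|U|/8.$$

Optimize over $\lambda$. □

*Proof of Lemma 3.* Put $\iota_j=\mathsf I(Z_j;H,Z_{<j})$. By independence, $\mathsf I(Z;H)=\sum_j\iota_j$. For fixed $\mathcal C$,

$$\mathsf I(Z_J;H)=\sum_{j\in J}\mathsf I(Z_j;H,Z_{J\cap[j-1]})\le\sum_{j\in J}\iota_j.$$

Hence $\sum_{j\notin J}\iota_j\le\mathsf I(Z;H\mid Z_J)$. The right side is at most the expected KL divergence from the law of $H$ given $Z$ to any law depending only on $Z_J$. Take the law generated by the $\tilde p_t$, apply the chain rule, and average over $\mathcal C$. □

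### A.2 Random perturbations of an energy

The next lemma needs control only at each fixed $\theta$. This is why no complexity measure of the trees appears in our bounds.

**Lemma 6.** *Let $W^*$ be a fixed bounded function, and let $W,W'$ be bounded random functions. Suppose that $W(\theta)-W^*(\theta)$ and $W'(\theta)-W^*(\theta)$ have $\psi_2$ norm at most $\zeta$ for every $\theta$. Then $\mathbb E\,\mathsf{KL}(\pi[W]\|\pi[W'])\lesssim\zeta^2$.*

*Proof.* Put $\pi^*=\pi[W^*]$, $U=W-W^*$ and $U'=W'-W^*$. The functional $\Gamma(V)=\log\int e^V\pi^*-\int V\pi^*$ is convex and nonnegative. Its Bregman divergence is the KL divergence, so

$$\mathsf{KL}(\pi[W]\|\pi[W'])=\Gamma(U')-\Gamma(U)+\Gamma'(U)[U-U']\le\Gamma(U')+\Gamma(2U-U').$$

Let $V$ be $U'$ or $2U-U'$, and let $X=V(\theta^*)$ with $\theta^*\sim\pi^*$ independent of $V$. Then $\|X\|_{\psi_2}\le3\zeta$. Jensen's inequality gives $\mathbb E\Gamma(V)\le\log\mathbb Ee^{X-\mathbb EX}\lesssim\zeta^2$. □

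## B Proof of Theorem 4

### B.1 Step 0: Notation and sensitivity

We condition on the initial parameters throughout. A *pair* consists of the two bags and two seeds that produce $f_{2q-1},f_{2q}$. Let $\nu$ be its law. Once the records and the history $\theta_{<t}$ are fixed, a list $\omega$ of pairs determines an energy $W_\omega$. Write $\pi_\omega=\pi[W_\omega]$. With the exact sampler, $\theta_t$ has conditional density

$$p=\mathbb E_{\omega\sim\nu^R}\,\pi_\omega.$$

The expected improvement is $1$-Lipschitz in each of $c,\mu,\sigma$, and hence $O(1)$-Lipschitz in $v$. Put $\epsilon=\beta/R$. From (2), the following hold uniformly in $\theta$.

- **(S1)** Replacing the two trees of a pair by any two $[0,1]$-valued functions changes $W$, and hence $\log\pi[W]$, by $O(\epsilon)$.
- **(S2)** With the trees and history held fixed, changing one record changes $W$ and $\log\pi[W]$ by $O(\beta/m)$. Indeed, $c$ and each average in (2) move by at most $1/m$.

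### B.2 Step 1: The output density

Condition on $Z$ and on everything preceding the local search in iteration $t$. Let $q_k$ be the density after $k$ search steps, and let $\pi=\pi[W]$.

Since $q_0=1\le\pi/\inf\pi$ and $\pi$ is stationary, $q_K\le\pi/\inf\pi\le e^{1.1\beta}$. Also $\pi\le e^{1.1\beta}$. For any acceptance rule, including the greedy one, the Gaussian proposal density $\varphi_\Delta$ gives

$$q_{k+1}\le q_k+q_k*\varphi_\Delta\le q_k+\min\{\|q_k\|_\infty,(2\pi\Delta)^{-n/2}\}.$$

Thus $\theta_t$ has conditional density at most $e^\Lambda$. So the joint law of $(Z,\theta_t)$ is at most $e^\Lambda$ times the law under which $\theta_t$ is uniform and independent of $Z$. By (3),

$$\mathbb Ee^{\lambda(l(\theta_t)-\hat l_t)}\le e^{\Lambda+\lambda^2/(8m)}\qquad(\lambda\in\mathbb R).$$

Jensen's and Markov's inequalities give (a). The same estimate holds for the initial parameters with $\Lambda=0$.

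The Metropolis kernel dominates $(2\pi\Delta)^{-n/2}e^{-n/(2\Delta)-1.1\beta}$ times the uniform law. Coupling through this common component shows that $q_K$ is within $\eta$ of $\pi$ in total variation. The two configurators can therefore be coupled to agree with probability at least $1-T\eta$. Since $|G|\le1$, this justifies the last sentence of the theorem. From now on we use the exact sampler.

If $Tw\ge m/8$, then (b) follows from (a) and $|G|\le1$. In Steps 2–4 we assume $Tw<m/8$. Then $m>8b$ and $\mathcal B=\sqrt{\beta Tw}/m$. The density bound also gives $\mathsf I(Z;H)\le1.1\beta T<\infty$, as Lemma 3 requires.

### B.3 Step 2: Small forests

Suppose $Q\le\beta$. Condition on the pairs of all iterations, and let $U$ be the union of their bags. Then $|U|\le TQb\le Tw$. The density bound still holds, so $\mathsf I(Z_U;\theta_T)\le1.1\beta$. Lemma 2 gives $\mathbb E|G_U|\lesssim\sqrt{\beta Tw}$.

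Now condition also on $Z_U$. For a fixed history, the trees do not depend on the remaining records. Apply Lemma 3 to those records, leaving out one uniformly random record and replacing it by a fixed value. By (S2) and Lemma 6, each divergence is $O(\beta^2/m^2)$. Hence $\mathsf I(Z_{U^c};H)\lesssim T\beta^2/m$, and Lemma 2 gives

$$|\mathbb EG_{U^c}|\lesssim\beta\sqrt T,\qquad \mathbb E|G_{U^c}|\lesssim\beta\sqrt T+\sqrt m.$$

Since $mG=G_U+G_{U^c}$ and $\beta\le w$, this proves (b) for $Q\le\beta$.

In Steps 3 and 4 we have $Q>\beta$, so $\epsilon\le2$ and $b\beta\le w$. By Lemma 2 it suffices to show

$$\mathsf I(Z;H)\lesssim T\beta^2b/m.\tag{4}$$

### B.4 Step 3: Large forests with large bags

Suppose $b\ge T^2$. Let $\mathcal C$ consist of a *pool* of $M=\lfloor m/(8b)\rfloor$ independent pairs and an independent *index sample* of $\lfloor m/4\rfloor$ i.i.d. uniform elements of $[m]$. Let $J$ be the set of indices occurring in either. Then $\Pr(j\notin J)\ge1/2$ and $M\gtrsim m/b$.

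Let $c_0$ be the incumbent value after the initial evaluations. By (3), $\operatorname{Var}c_0\le1/m$. So

$$\zeta=\beta\left(\sqrt{b/m}+|c_0-\mathbb Ec_0|\right)$$

satisfies $\mathbb E\zeta^2\lesssim\beta^2b/m$. By Lemma 3, it is enough to construct $\tilde p$ from $\mathcal C$, $Z_J$ and the history so that, for all fixed records and histories,

$$\mathbb E_{\mathcal C}\,\mathsf{KL}(p\|\tilde p)\lesssim\zeta^2.\tag{5}$$

For a list $\omega$ of pairs of any length, define $W_\omega$ by averaging over its pairs. Define $\tilde W_\omega$ by making two changes. Compute the three averages in (2), and the losses $\hat l_1,\dots,\hat l_{t-1}$, on the index sample. In the incumbent value $c=\min\{c_0,\hat l_1,\dots,\hat l_{t-1}\}$, replace $c_0$ by the constant $\mathbb Ec_0$.

If $\omega$ consists of pool pairs, $\tilde W_\omega$ uses only records in $J$. At most $T+2$ averages have been estimated, each with error of $\psi_2$ norm $O(m^{-1/2})$. Since $T\le\sqrt b$, for each fixed $\omega$ and $\theta$,

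$$\|\tilde W_\omega(\theta)-W_\omega(\theta)\|_{\psi_2}\lesssim\zeta.\tag{6}$$

**Case $R\ge M$.** Take $\tilde p=\pi[\tilde W_{\rm pool}]$. Let $W^*$ be the energy obtained by replacing each $F_j,D_j$ by its expectation over the pairs. For a list $\omega$ of $k$ independent pairs,

$$\|W_\omega(\theta)-W^*(\theta)\|_{\psi_2}\lesssim\frac\beta m\sum_j\big(\|F_j-\mathbb EF_j\|_{\psi_2}+\|D_j-\mathbb ED_j\|_{\psi_2}\big)\lesssim\frac\beta{\sqrt k}.$$

This is $O(\zeta)$ for both $k=R$ and $k=M$. Convexity of KL, (6) and Lemma 6 now give

$$\mathbb E\,\mathsf{KL}(p\|\tilde p)\le\mathbb E\,\mathsf{KL}(\pi_\omega\|\pi[\tilde W_{\rm pool}])\lesssim\zeta^2.$$

**Case $R<M$.** Form $R$ disjoint groups of $k=\lfloor M/R\rfloor$ pool pairs. Let $\tilde p$ be the average of $\pi[\tilde W_\omega]$ over the $k^R$ lists that take one pair from each group. For a fixed index sample,

$$\bar p:=\mathbb E_{\rm pool}\,\tilde p=\mathbb E_{\omega\sim\nu^R}\,\pi[\tilde W_\omega].$$

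Fix $\theta$, and split $\tilde p(\theta)$ into $k$ terms according to the pair chosen from one group. Changing a pair in that group alters one term. Property (S1) also holds for $\tilde W$, so all the terms, including the altered one, are within a factor $e^{O(\epsilon)}$ of each other. Thus $\log\tilde p(\theta)$ changes by $O(\epsilon/k)$. By (3),

$$\log\bar p(\theta)-\mathbb E_{\rm pool}\log\tilde p(\theta)\lesssim kR(\epsilon/k)^2=\frac{\beta^2}{kR}\lesssim\zeta^2.$$

Integrating against $p$ gives $\mathbb E\,\mathsf{KL}(p\|\tilde p)\le\mathbb E\,\mathsf{KL}(p\|\bar p)+O(\zeta^2)$. By joint convexity,

$$\mathbb E\,\mathsf{KL}(p\|\bar p)\le\mathbb E\,\mathsf{KL}(\pi_\omega\|\pi[\tilde W_\omega])\lesssim\zeta^2.$$

The last step applies (6) and Lemma 6 for each fixed $\omega$, with $W^*=W_\omega$. This proves (5) in both cases.

### B.5 Step 4: Large forests with small bags

Suppose $b<T^2$, and fix the records and history. Let $\rho\le2b/m\le1/4$ be the probability that a pair contains a given index. Put

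$$\epsilon_0=R\rho\epsilon=\beta\rho\le1/T.$$

Let $\nu_j$ be $\nu$ conditioned on not containing $j$, and let $p^j=\mathbb E_{\omega\sim\nu_j^R}\pi_\omega$.

For $\omega\sim\nu^R$, let $N_j\sim\operatorname{Bin}(R,\rho)$ count the pairs containing $j$. Redrawing these from $\nu_j$ gives a list with law $\nu_j^R$ that is independent of $N_j$. By (S1), this changes $\log\pi_\omega$ by $O(\epsilon N_j)$. For each constant $C>0$, the binomial law gives $\mathbb Ee^{\pm C\epsilon N_j}=e^{O(\epsilon_0)}$ and $\mathbb E[N_je^{C\epsilon N_j}]\lesssim R\rho$. Hence, pointwise in $\theta$,

$$|\log(p/p^j)|\lesssim\epsilon_0,\qquad \mathbb E\big[\pi_\omega N_je^{C\epsilon N_j}\big]\lesssim R\rho\,p.\tag{7}$$

**Lemma 7.** *For every $\theta$, $\ \sum_j(p^j(\theta)/p(\theta)-1)^2\lesssim\beta^2\rho$.*

*Proof.* For a bounded function $e$ of a pair $x$, put

$$\nabla_je=\mathbb E_\nu e-\mathbb E_{\nu_j}e=\frac{\operatorname{Cov}_\nu(e,\mathbf 1\{j\in x\})}{1-\rho}.$$

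The indicators $\mathbf 1\{j\in x\}$ are exchangeable and have nonpositive pairwise covariances. So their covariance matrix has norm at most $2\rho$. It follows that

$$|\nabla_je|\le2\rho\|e\|_\infty,\qquad \sum_j(\nabla_je)^2\lesssim\rho\|e\|_\infty^2.\tag{8}$$

In this proof $\omega\sim\nu^{R-1}$, and $W_\omega,\pi_\omega$ refer to the forest whose last pair is two zero trees. Let $W_{\omega,x},\pi_{\omega,x}$ refer to the forest whose last pair is $x$. Filling the last slot changes the density by a bounded factor. Therefore $\mathbb E\pi_\omega\lesssim p$, and the second bound in (7) remains valid.

The energy is symmetric in the pairs. Replacing $\nu$ by $\nu_j$ one pair at a time gives

$$p-p^j=\sum_{q=0}^{R-1}\mathbb E\,\nabla_j[x\mapsto\pi_{\omega',x}].\tag{9}$$

Here $\omega'$ is obtained from $\omega$ by redrawing from $\nu_j$ those of its first $q$ pairs that contain $j$. Since $\omega'$ depends on $j$, we cannot yet apply the second bound in (8). We first compare $\omega'$ with $\omega$.

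Inserting the pair $x$, with trees $f,f'$ and mean $f_x=(f+f')/2$, increases $\mu$ by $\overline{f_x}/R$. It increases $v$ by $\chi_\omega/R$, where

$$\chi_\omega(\theta,x)=\tfrac12\overline{(f-f')^2}+2\operatorname{cov}(F_\omega,f_x)+\operatorname{var}(f_x)/R\in[-2,2].$$

Here $\operatorname{cov}$ and $\operatorname{var}$ are sample moments over the $m$ features, with denominator $m-1$. The quantities $\mu,v,\chi$ for $\omega$ and $\omega'$ differ by $O(N_j/R)$.

The derivative $\partial_\mu\mathsf{EI}=-\Phi((c-\mu)/\sigma)$, with $\Phi$ the normal distribution function, is $O(1)$-Lipschitz in $(\mu,v)$. Since $1/R\le\epsilon$,

$$g_\omega:=W_{\omega,x}-W_\omega=\epsilon\,\overline{f_x}\,\partial_\mu\mathsf{EI}(\mu_\omega,v_\omega)+\kappa_\omega(\chi_\omega)+O(\epsilon^2),$$

where $\kappa_\omega(s)=\beta[\mathsf{EI}(\mu_\omega,v_\omega+s/R)-\mathsf{EI}(\mu_\omega,v_\omega)]$. This function is $O(\epsilon)$-Lipschitz and does not depend on $x$. With $\kappa=\kappa_{\omega'}-\kappa_\omega$, we obtain

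$$g_{\omega'}-g_\omega=\kappa(\chi_\omega)+O(\epsilon^2N_j).$$

For $N_j\ge1$ this follows by subtraction, and for $N_j=0$ the two lists coincide.

Next, $\|g_\omega\|_\infty=O(\epsilon)$ gives

$$\Psi_\omega:=\frac{\pi_{\omega,x}}{\pi_\omega}-1=g_\omega-\int g_\omega\pi_\omega+O(\epsilon^2).$$

By (S1), $\int|\pi_{\omega'}-\pi_\omega|\lesssim\epsilon N_j$. Treating $N_j=0$ separately again, we get

$$\Psi_{\omega'}=\Psi_\omega+\kappa(\chi_\omega)-\int\kappa(\chi_\omega)\,\pi_\omega+O(\epsilon^2N_j).\tag{10}$$

To remove the dependence of $\kappa$ on $j$, write $\kappa(\chi)=\kappa(-2)+\int_{-2}^2\kappa'(s)\mathbf 1\{\chi>s\}\,ds$. Define

$$A_j(\theta)=\int_{-2}^2\big|\nabla_j\mathbf 1\{\chi_\omega(\theta,\cdot)>s\}\big|\,ds,\qquad Y_j=|\nabla_j\Psi_\omega|+\epsilon A_j+\epsilon\int A_j\pi_\omega.$$

The functions to which $\nabla_j$ is now applied do not depend on $j$. By (8) and Minkowski's inequality,

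$$Y_j\lesssim\epsilon\rho,\qquad \Big(\sum_jY_j^2\Big)^{1/2}\lesssim\epsilon\sqrt\rho.$$

Using (10), (S1) and $e^y\le1+ye^y$, for a suitable constant $C$,

$$|\nabla_j\pi_{\omega',\cdot}|\lesssim\pi_\omega e^{C\epsilon N_j}(Y_j+\rho\epsilon^2N_j)\lesssim\pi_\omega\big(Y_j+\rho\epsilon^2N_je^{C\epsilon N_j}\big).$$

Now (9) and (7) give $|p-p^j|\lesssim R\,\mathbb E[\pi_\omega Y_j]+\epsilon_0^2\,p$. Another use of Minkowski's inequality yields

$$\Big(\sum_j(p^j/p-1)^2\Big)^{1/2}\lesssim R\epsilon\sqrt\rho+\sqrt m\,\epsilon_0^2=\beta\sqrt\rho\,\big(1+\epsilon_0\sqrt{m\rho}\big).$$

Finally, $\epsilon_0\sqrt{m\rho}\le\sqrt{2b}/T\le\sqrt2$. □

Let $\tilde p^j$ be $p^j$ computed with $Z_j$ replaced by a fixed record. No tree used in $p^j$ sees $Z_j$, so (S2) gives $|\log(p^j/\tilde p^j)|\lesssim\beta/m$. By (7), the function $L_j=\log(p/\tilde p^j)$ is bounded by a constant. Hence

$$\sum_j\mathsf{KL}(p\|\tilde p^j)=\sum_j\int(e^{-L_j}-1+L_j)\,p\lesssim\sum_j\int L_j^2\,p\lesssim\beta^2\rho+\frac{\beta^2}m.$$

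Lemma 3, with one uniformly random index left out, proves (4). This completes part (b).

### B.6 Step 5: The lower bound

If the loss is a fair coin that ignores $\theta$, then $\mathbb E|G|\gtrsim m^{-1/2}$. So it remains to achieve $\mathbb EG\gtrsim\mathcal B$.

**The problem.** Put $\gamma=\sigma_{\min}\min\{\beta,m\}/4$ and $r=\lceil\gamma/2\rceil$. Divide the cube along its first coordinate into $2^r$ equal cells, labelled by $s(\theta)\in\{\pm1\}^r$. An instance is a uniform element $(k,y)$ of $[r]\times\{\pm1\}$, and its first feature is $ky$. Set

$$u(\theta,(k,y))=\tfrac12(1-s_k(\theta)y)\quad(\theta\ne0),\qquad u(0,\cdot)=0.$$

Use $r2^{r+1}$ initial parameters, including $0$. Then $c=0$ in every iteration, and all the trees below have an admissible number of leaves. Almost surely,

$$G=\frac1{2m}\sum_js_{k_j}(\theta_T)\,y_j.$$

Each tree will compute a *score* in $[-1,1]$ and output $\sigma_{\min}/2-(2\gamma/\beta)\cdot\text{score}$. The outputs lie in $[0,\sigma_{\min}]$, so $v\le\sigma_{\min}^2$ and $\sigma=\sigma_{\min}$. Thus $W=g(X)$ for a fixed function $g$, where $X$ is the score averaged over trees and sample features. Since $\Phi(-1)>1/8$,

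$$g'=2\gamma\,\Phi(-\mu/\sigma_{\min})\in[\gamma/4,\gamma].\tag{11}$$

**Two probing rules.** Write $x_j=s_{k_j}y_j$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$.

- *Bag rule*, used when $\beta\le\min\{m,Qb\}$. A tree with bag $B$ has score $\operatorname{clip}(\sum_{j\in B}x_j/L)$, where $L=100\sqrt{b(1+\gamma/Q+\gamma b/m)}$.
- *Feature rule*, used otherwise. Every tree has score $s_k(\theta)y/200$ at feature $ky$. Put $L=200m$.

Under either rule,

$$X=\frac1{Q'}\sum_{q=1}^{Q'}\operatorname{clip}(X_q/L),\qquad X_q=\sum_{j\in B_q}x_j,$$

where the $B_q$ are independent uniform $b'$-subsets of $[m]$. We have $(Q',b')=(Q,b)$ for the bag rule and $(Q',b')=(1,m)$ for the feature rule. In both cases,

$$\gamma\le\min\{m,Q'b'\},\qquad L^2\ge10^4\,b'(1+\gamma/Q'+\gamma b'/m).$$

Put $a=\gamma/(Q'L)$ and $a_j=a\cdot\#\{q:j\in B_q\}$. Let $\bar a=\mathbb Ea_j=\gamma b'/(mL)$ and $\lambda=a+\bar a$. The last display and the binomial second moment give

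$$\sum_ja_j=m\bar a,\qquad V:=\mathbb E\sum_ja_j^2\le m\bar a\lambda,\qquad b'\lambda\le10^{-4}L,\qquad \lambda\le0.015.\tag{12}$$

**Lemma 8.** *In a probing iteration, the sampled cell satisfies $\mathbb Ex_1\ge\bar a/16$.*

*Proof.* First fix the sets $B_q$ and the indices $k_j$. For a function on $\{\pm1\}^m$, let $\partial_j$ be half the difference between its values with coordinate $j$ set to $+1$ and to $-1$. View $W$ as a function of $x$. By (11), $0\le\partial_jW\le a_j$.

Write $s\circ y=(s_{k_j}y_j)_j$ and $\mathcal Z(y)=2^{-r}\sum_se^{W(s\circ y)}$. Then $|\partial_j\log\mathcal Z|\le a_j$ and $\mathcal Z(s\circ y)=\mathcal Z(y)$. So the random vector $x=s\circ y$ has mass function $2^{-m}e^{W(x)}/\mathcal Z(x)$, and

$$\mathbb E[x_j\mid x_{-j}]=\tanh(\partial_jW-\partial_j\log\mathcal Z)\in[-2a_j,2a_j].\tag{13}$$

Let $h_k(y)=\mathbb E[s_k\mid y]$. The invariance of $\mathcal Z$ gives $(\partial_j\log\mathcal Z)(x)=s_{k_j}(\partial_j\log\mathcal Z)(y)$. Since $|\tanh z-z|\le z^2/2$,

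$$\mathbb Ex_j\ge\mathbb E\,\partial_jW-a_j\mathbb E|h_{k_j}|-2a_j^2.\tag{14}$$

We bound the first two terms on the right in turn.

Reveal the $x_j$, $j\in B_q$, one at a time. The martingale part of $X_q$ has variance at most $b'$, and (13) bounds its drift. Hence $\mathbb E|X_q|\le\sqrt{b'}+2\sum_{j\in B_q}a_j$. Averaged over $q$ and the sets, this is at most $\sqrt{b'}+2b'\lambda\le0.011L$. Since $L\ge100$, the expected number of $q$ with $|X_q|\le L-2$ is at least $Q'/2$. By (11), each such $q$ contributes at least $a/4$ to $\partial_jW$ for every $j\in B_q$. Averaging over all the randomness,

$$\sum_j\mathbb E\,\partial_jW\ge Q'b'a/8=m\bar a/8.$$

For the second term, fix the sets and indices again. We have $h_k=\tanh(\frac12\log(\mathcal Z_+/\mathcal Z_-))$, where $\mathcal Z_\pm$ collects the terms of $\mathcal Z$ with $s_k=\pm1$. If $k_i=k$, raising $y_i$ increases $\log\mathcal Z_+$ and decreases $\log\mathcal Z_-$, each by an amount in $[0,2a_i]$. Therefore

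$$0\le\partial_ih_k\le a_i\qquad(k_i=k).\tag{15}$$

The function $h_k$ changes sign when all these $y_i$ are negated, so it has mean zero given the other coordinates. By (3), $\mathbb Eh_k^2\le\sum_{i:k_i=k}a_i^2$. Averaging over the indices gives $\mathbb E|h_{k_j}|\le a_j+(\sum_ia_i^2/r)^{1/2}$. Averaging also over the sets,

$$\sum_j\mathbb E\big[a_j|h_{k_j}|\big]\le V+m\bar a\sqrt{V/r}.$$

By (12), $V/r\le2b'\lambda/L\le2\cdot10^{-4}$. Summing (14) now gives

$$\sum_j\mathbb Ex_j\ge m\bar a\left(\tfrac18-3\lambda-0.015\right)\ge m\bar a/16.$$

The claim follows by symmetry. □

**Voting.** We show that

$$\mathbb EG\gtrsim\min\{\sqrt T\,\bar a,\sqrt{\gamma/m}\}\tag{16}$$

is achievable. For $T=1$, use one probing iteration and Lemma 8. For $T\ge2$, probe in the first $T-1$ iterations. Given $Z$, the sampled cells are i.i.d.

Let $\bar h=\mathbb E[s_{k_1}\mid Z]$ for one such cell. Averaging (15) over the sets gives $0\le\partial_i\bar h\le\bar a$ whenever $k_i=k_1$. Lemma 8 gives $\mathbb E\,\partial_1\bar h=\mathbb E[y_1\bar h]\ge\bar a/16$. The same sign symmetry, together with (3) and (12), gives

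$$\mathbb E\bar h^2\le\bar a^2(1+m/r)\le\varsigma:=3m\bar a^2/\gamma\le3\cdot10^{-4}.$$

Let $T'=2\ell+1$ be the largest odd integer not exceeding $\min\{T-1,1/(64\varsigma)\}$. Let $\hat s$ be the coordinatewise majority of the first $T'$ cells. The mean of the majority of $T'$ independent signs of mean $h$ has derivative

$$T'\binom{2\ell}{\ell}4^{-\ell}(1-h^2)^\ell.$$

This is nonnegative, and it is $\gtrsim\sqrt{T'}$ when $h^2\le1/T'$.

By Markov's inequality, the two values of $\bar h$ at $y_1=\pm1$ both lie in this range, except with probability at most $2T'\varsigma\le1/32$. The exceptional event contributes at most $\bar a/32$ to $\mathbb E\,\partial_1\bar h$. Therefore

$$\mathbb E[y_1\hat s_{k_1}]\gtrsim\sqrt{T'}\,\bar a\gtrsim\min\{\sqrt T\,\bar a,\sqrt{\gamma/m}\}.$$

In the last iteration, every tree computes $\hat s$ from the evaluated parameters. It uses score $1$ on that cell and $-1$ elsewhere. By (11), the energy on this cell exceeds the energy elsewhere by a fixed amount $A\ge\gamma/2$. The law of $s(\theta_T)$ is then a mixture of the uniform law and the point mass at $\hat s$. The point mass has weight

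$$\frac{e^A-1}{e^A-1+2^r}\ge\frac{1-e^{-\gamma/2}}3\gtrsim1,$$

because $2^r\le2e^{\gamma/2}$ and $\gamma\ge\sigma_{\min}/4$. The uniform part contributes zero to $\mathbb EG$. This proves (16).

**Putting things together.** Under the bag rule, $\gamma\gtrsim\beta$ and $b\min\{Q,\beta\}\ge w/2$. So

$$m^2\bar a^2\gtrsim\gamma\min\{\gamma b,Qb,m\}\gtrsim\beta\min\{w,m\},$$

and (16) gives $\mathbb EG\gtrsim\mathcal B$.

Under the feature rule, $\bar a=\gamma/(200m)$. If $\beta>m$, then (16) gives $\mathbb EG\gtrsim1$. Otherwise $Qb<\beta\le m$, so $w\le2\beta$, and (16) again gives $\mathbb EG\gtrsim\mathcal B$. This proves part (c) and completes the proof of Theorem 4. □
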